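# Critical Exponents for Simulating Nearly $p$-Blocked Quantum Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jozsa and Linden proved that a quantum computation is classically simulable if its state always factors into blocks of at most $p$ qubits. They asked how large a distance $\varepsilon$ from such states can be tolerated, and handled $\varepsilon$ exponentially small in the number $T$ of gates. We show that the critical distance is $T^{-1/2}$ for unitary circuits on pure states and $T^{-1}$ for circuits of arbitrary channels. For every fixed $p$ and $c>0$, simulation takes polynomial time a factor $T^{c}$ below these values, and is BQP-hard a factor $T^{c}$ above them. Our algorithms resemble the rank-$k$ Frank-Wolfe method in one respect: an expensive matrix update may be restricted to any set that contains the point it must compete with.

## 1 Introduction

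A state of $n$ qubits is *$p$-blocked* if it is a tensor product of (possibly mixed) states on disjoint blocks of at most $p$ qubits. Consider a circuit of two-qubit gates $\Phi_1,\dots,\Phi_T$, acting on arbitrary pairs, with a given $p$-blocked input $\rho_0$. Let $\rho_t=\Phi_t(\rho_{t-1})$. We study classical simulation under the following promise, where $\|\cdot\|_*$ is the trace norm:

$$\text{for every } t \text{ there is a } p\text{-blocked state } \beta_t \text{ with } \|\rho_t-\beta_t\|_*\le\varepsilon. \tag{1.1}$$

The states $\beta_t$ and their blocks are unknown, and may change with $t$.

For $\varepsilon=0$ and fixed $p$, Jozsa and Linden [8] gave a polynomial-time simulation. This is the standard sense in which multipartite entanglement is necessary for exponential speed-up on pure states. They then asked how large $\varepsilon$ can be [8, Section 3]. They proved that $\varepsilon=\eta\,2^{-O(T)}$ suffices for output error $\eta$, and noted that their theorems extend to mixed-state processes. The difficulty is that rounding to a $p$-blocked state can multiply the error by a constant at every gate.

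Matrix product states [15] do not resolve the question, because even a 2-blocked state can have Schmidt rank $2^{n/2}$. Recent a priori bounds for them [9] depend on the interaction strength, and use a bond dimension exponential in the evolution time.

In the other direction, Van den Nest [14] showed that computations within any inverse-polynomial distance $\varepsilon$ of $|0^n\rangle$ are universal if they may be repeated. One run of his circuit carries a signal of order only $\varepsilon^2$. For a single run, we know of no general simulation that improves on the exponential bound of [8].

> **Our Question.** How large can $\varepsilon$ be in (1.1), as a function of $T$, before classical simulation becomes as hard as BQP?

### 1.1 Our Results

**Simulation.** We replace the exponential bound by a polynomial one.

**Theorem 1.1.** *Fix $p\ge1$ and $c>0$, and let $\eta=T^{-c}$. Suppose (1.1) holds and either*

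- *(a) $\rho_0$ is pure, the gates are unitary, and $\varepsilon\le\eta/\sqrt T$; or*
- *(b) the gates are arbitrary channels, and $\varepsilon\le\eta/T$.*

*Then a deterministic classical algorithm finds, in polynomial time, a description of a state $\sigma$ with $\|\sigma-\rho_T\|_*\le 29p^3\eta$. From this description, any marginal probability of a computational-basis measurement can be computed in polynomial time, so the outcome can also be sampled.*

**Hardness.** Both exponents are optimal unless $\mathsf{BPP}=\mathsf{BQP}$.

**Theorem 1.2.** *Fix $c\in(0,1/2)$. It is BQP-hard to decide whether the first qubit of $\rho_T$ reads 1 with probability at least $2/3$ or at most $1/3$, given (1.1) with $p=1$ and either*

- *(a) a pure input, unitary gates, and $\varepsilon=T^{-1/2+c}$; or*
- *(b) arbitrary channels, and $\varepsilon=T^{-1+c}$.*

*For $p=2$, this holds with a fixed finite gate set.*

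| circuits | simulable, by [8] | simulable, by Theorem 1.1 | BQP-hard, by Theorem 1.2 |
|---|---|---|---|
| unitary, pure input | $\varepsilon=2^{-O(T)}$ | $\varepsilon=T^{-1/2-c}$ | $\varepsilon=T^{-1/2+c}$ |
| arbitrary channels | $\varepsilon=2^{-O(T)}$ | $\varepsilon=T^{-1-c}$ | $\varepsilon=T^{-1+c}$ |

Table 1: Distance from $p$-blocked states for a circuit of $T$ gates. Here $c>0$ is an arbitrarily small constant.

REMARK. The degree of our polynomial running time depends on $p$ and $c$. Our theorems locate each threshold up to a factor $T^{o(1)}$, and make no claim inside that window.

**Techniques.** Allen-Zhu, Hazan, Hu and Li [1] observed that the analysis of a projected gradient step over a trace-norm ball compares the step with only one point, the optimum. The step may therefore be restricted to any set containing that comparator, and they use the matrices of rank at most $k$.

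Our analysis also has a comparator, an unknown sequence of blocked states, which we lift to rank-one matrices. We restrict the range to a subspace of polynomial dimension. For channels, simulation then becomes a Frank-Wolfe problem over trace-norm balls. Most of the work lies in finding subspaces that keep the comparator, without knowing its blocks and without losing a factor of $n$.

Several tools have precedents. Truncation to few excitations is used in [2, 4], and polynomial approximation of a product projector in [5]. The error recursion in Section 4 is a form of the quantum union bound [6]. Our block-finding procedure uses the greedy covering rule of [10]. The hardness proofs build on the weakly controlled circuit of [14].

## 2 Preliminaries and Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\rho^S$ for the marginal of $\rho$ on a set $S$ of qubits. For $y\in\mathbb R^n$ we let $y(S)=\sum_{i\in S}y_i$. A blocked state always comes with a specified partition.

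Input blocks that no gate touches can be set aside, so $n\le2pT$. Constants may depend on $p$ and $c$. We assume $T$ exceeds a large constant, since smaller circuits can be simulated directly. In Theorem 1.1 we may take $\varepsilon$ equal to its upper bound. We count arithmetic operations, and treat eigendecompositions of constant size as exact.

The *Hellinger distance* between states is $h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_F$.

**Fact 2.1.** *The following hold for all states.*

- *(a) $h(\rho,\sigma)^2\le\|\rho-\sigma\|_*$ [13]. For any matrices, $\|XX^\dagger-YY^\dagger\|_*\le(\|X\|_F+\|Y\|_F)\|X-Y\|_F$.*
- *(b) Channels increase neither the trace distance [11] nor $h$ [12].*
- *(c) $h(\bigotimes_i\rho_i,\bigotimes_i\sigma_i)^2\le\sum_ih(\rho_i,\sigma_i)^2$.*
- *(d) Some measurement has outcome distributions $u,v$ on $\rho,\sigma$ with $h(\rho,\sigma)^2\le2\sum_x\frac{(u_x-v_x)^2}{u_x+v_x}$.*
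- *(e) If $P$ is a projector and $\mathrm{Tr}(P\rho)\ge1-\lambda$, then $P\rho P$ and its normalization are within $2\sqrt\lambda$ of $\rho$ in trace norm [16].*

Part (c) holds because $1-h^2/2=\mathrm{Tr}(\sqrt\rho\sqrt\sigma)\in[0,1]$ is multiplicative. For (d), let $F=\|\sqrt\rho\sqrt\sigma\|_*$. Hölder's inequality gives $F^2\le\mathrm{Tr}(\sqrt\rho\sqrt\sigma)$, and some measurement has $\sum_x\sqrt{u_xv_x}=F$ [11]. Hence $h^2\le4(1-F)=2\sum_x(\sqrt{u_x}-\sqrt{v_x})^2$, which implies (d).

**The Frank-Wolfe Algorithm.** For an $L$-smooth convex function on a compact convex set of diameter $d$, Frank-Wolfe reaches error $\zeta$ after $O(Ld^2/\zeta)$ approximate linear optimizations [7]. Our feasible set will be a product of sets of density matrices and Hermitian trace-norm balls. A linear optimization then needs one extreme eigenvector per factor.

## 3 A Restriction That Keeps the Comparator

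Throughout, we use the parameters

$$r=\eta^{1/5},\qquad \delta=\frac{\varepsilon}{10T},\qquad k=\Big\lceil\frac{20p^2(3+c)}{c}\Big\rceil,\qquad K=k+2p^2+1 .$$

Two $2p$-blocked states are *near* if their Hellinger distance is at most $3r$.

### 3.1 Subspaces with Few Excitations

Let $\mathcal H$ be the space of $2^n\times2^n$ matrices with the Frobenius inner product. It is a tensor product of $n$ four-dimensional spaces, one per qubit. For a $2p$-blocked *reference* state $W$, the matrix $\sqrt W$ is a unit vector in $\mathcal H$ that factors over the blocks.

For a block $B$, let $\pi_B$ be the orthogonal projector on $\mathcal H$ that projects the factor $B$ onto $\sqrt{W^B}$. The operator $N_W=\sum_B(I-\pi_B)$ counts *excited* blocks. Let $\mathcal L_j(W)$ be the sum of its eigenspaces with eigenvalue at most $j$, and let $P_j^W$ be the orthogonal projector onto this subspace.

The space $\mathcal L_j(W)$ has an orthonormal basis of at most $(4^{2p}n)^j$ product vectors, each differing from $\sqrt W$ on at most $j$ blocks. We store vectors and operators in this basis. We use two inclusions.

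- A linear map on $\mathcal H$ that acts on $m$ qubits sends $\mathcal L_j(W)$ into $\mathcal L_{j+m}(W)$.
- If $W$ is $p$-blocked and $\Phi$ is a gate, then $\Phi(W)$ is $2p$-blocked and agrees with $W$ outside one merged block. Any linear map acting on that block, including the identity, sends $\mathcal L_j(W)$ into $\mathcal L_{j+1}(\Phi(W))$.

One such subspace almost contains every blocked state near $W$, whatever its partition.

**Lemma 3.1.** *If $W$ and $Z$ are near, then $\|(I-P_j^W)\sqrt Z\|_F\le2p\,(6r)^{j/(4p^2)}$ for all $j\ge0$. In particular,*

$$\|(I-P_k^W)\sqrt Z\|_F\le\delta. \tag{3.1}$$

*Proof.* Say that two blocks of $W$ conflict if some block of $Z$ meets both. Each block conflicts with at most $2p(2p-1)$ others, so there is a proper coloring with $4p^2$ colors.

Measure the commuting projectors $\pi_B$ on the unit vector $\sqrt Z$, and let $q_B$ be the probability that $B$ is excited. Within one color the outcomes are independent. No block is excited with probability $\langle\sqrt W,\sqrt Z\rangle^2\ge1-9r^2$. Within each color, therefore,

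$$\sum_Bq_B\le-\ln(1-9r^2)\le(6r)^2 .$$

So a given color has at least $m$ excited blocks with probability at most $(6r)^{2m}$. If more than $j$ blocks are excited, some color has at least $j/(4p^2)$ of them. A union bound proves the first claim. For $j=k$ the bound is $O(T^{-3-c})\le\delta$. □

We can also pass between references with different partitions. The proof is in Appendix A.

**Lemma 3.2.** *Let $W$ and $Z$ be near, and let $b>0$ be any constant.*

- *(a) There is a constant $K'=K'(p,c,b)$ with $\|(I-P_{K'}^Z)P_K^W\|_2\le T^{-b}$.*
- *(b) Given $W$ and $Z$, the matrix of $P_k^Z:\mathcal L_K(W)\to\mathcal L_k(Z)$ can be computed to spectral error $T^{-b}$ in polynomial time.*

To return from $\mathcal H$ to states, extend $\Gamma(|X\rangle\langle Y|)=XY^\dagger$ linearly to operators on $\mathcal H$. This map is a partial trace, so it sends density matrices to states and does not increase the trace norm.

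If $G$ is supported on $\mathcal L_K(W)$, then $\Gamma(G)$ is a sum of polynomially many block-product matrices, each agreeing with $W$ outside $2K$ blocks. Its constant-size marginals and its expectations of product observables are therefore computable in polynomial time. The description in Theorem 1.1 is such a pair $(W,G)$.

### 3.2 Moving the Reference

After each gate, we must find a new reference from our estimate of the state.

**Theorem 3.3.** *There is a polynomial-time procedure* `Recenter`$(W,G)$ *with the following property. Let $W$ be $2p$-blocked, and let $G$ be a density matrix on $\mathcal L_K(W)$. Suppose an unknown $p$-blocked state $Z$ is near $W$ and satisfies $\|\Gamma(G)-Z\|_*\le53p^3\eta$. Then the procedure returns a $p$-blocked state $W'$ with $h(W',Z)\le r$.*

Each marginal of $\Gamma(G)$ has error $O(\eta)$, but adding these bounds over all blocks would lose a factor of $n$. The next lemma avoids this loss.

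**Lemma 3.4.** *Let $Z$ be $p$-blocked, let $G$ be a density matrix on $\mathcal L_m(Z)$, and let $\sigma=\Gamma(G)$ satisfy $\|\sigma-Z\|_*\le e\le1$. Then there is $y^*\ge0$ with $\sum_iy_i^*\le28p^2(m+1)\sqrt e$ and*

$$h(\sigma^S,Z^S)^2\le y^*(S)\quad\text{whenever }|S|\le p. \tag{3.2}$$

Such a bound is enough to find suitable blocks.

**Lemma 3.5.** *Suppose we are given $D>0$ and the marginals of a state $\sigma$ on all sets of at most $p$ qubits. Suppose (3.2) holds for an unknown $p$-blocked $Z$ and an unknown $y^*\ge0$ with $\sum_iy_i^*\le D$. Then in polynomial time we can find a $p$-blocked $W'$ with $h(W',Z)^2=O(D)$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.3.* Take $b=c+2$. By Lemma 3.2(a) and Fact 2.1(e), some density matrix $G'$ on $\mathcal L_{K'}(Z)$ has $\|G-G'\|_*\le2T^{-b}$. Lemma 3.4, applied to $G'$, gives weights $y'$ of total $O(\sqrt\eta)$.

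By Fact 2.1(a) and the triangle inequality, $\sigma=\Gamma(G)$ satisfies (3.2) with $y_i^*=2y_i'+4T^{-b}$. These weights total at most $D=\eta^{4/9}$. Lemma 3.5 returns $W'$ with $h(W',Z)=O(\eta^{2/9})\le r$. □

## 4 Unitary Circuits

For unitary gates, we restrict each update to the current subspace.

---
**Algorithm 1** Simulation of a unitary circuit

1. $W_0\leftarrow\rho_0$ and $X_0\leftarrow\sqrt{\rho_0}$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;$Y_t\leftarrow U_tX_{t-1}U_t^\dagger$ and $G_t\leftarrow|Y_t\rangle\langle Y_t|/\|Y_t\|_F^2$. &emsp;⋄ *$U_t$ is the unitary of $\Phi_t$*
4. &emsp;$W_t\leftarrow$ `Recenter`$(\Phi_t(W_{t-1}),G_t)$.
5. &emsp;$X_t\leftarrow P_k^{W_t}Y_t$, computed in $\mathcal L_k(W_t)$ to error $\delta$.
6. **return** $(\Phi_T(W_{T-1}),G_T)$.

---

*Proof of Theorem 1.1(a).* Since $\rho_t$ is pure, $\sqrt{\rho_t}=\rho_t$, and the top eigenvalue of $\beta_t$ is at least $1-\varepsilon/2$. Let $Z_t$ be its top eigenprojector. This is a pure $p$-blocked state with $\|\beta_t-Z_t\|_*\le\varepsilon$, so

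$$h(\rho_t,Z_t)=\|\rho_t-Z_t\|_F\le\|\rho_t-Z_t\|_*\le2\varepsilon .$$

Take $Z_0=\rho_0$ and let $e_t=\|X_t-\rho_t\|_F$. We prove by induction that

$$h(W_t,Z_t)\le r\qquad\text{and}\qquad e_t\le3\varepsilon\sqrt t+t\delta\le4\eta .$$

Both hold at $t=0$. At step $t$ we have $Y_t\in\mathcal L_{k+1}(\Phi_t(W_{t-1}))$ and $\|Y_t-\rho_t\|_F=e_{t-1}$. Normalizing at most doubles this error, so Fact 2.1(a) gives

$$\|\Gamma(G_t)-\rho_t\|_*\le16\eta. \tag{4.1}$$

Hence $\|\Gamma(G_t)-Z_t\|_*\le18\eta$. Also $h(\Phi_t(W_{t-1}),Z_t)\le r+4\varepsilon\le2r$. Theorem 3.3 now gives $h(W_t,Z_t)\le r$. In particular, $W_t$ and $\Phi_t(W_{t-1})$ are near, so Lemma 3.2(b) implements Line 5.

Write $P=P_k^{W_t}$. By orthogonality and (3.1),

$$\|PY_t-\rho_t\|_F^2=\|P(Y_t-\rho_t)\|_F^2+\|(I-P)\rho_t\|_F^2\le e_{t-1}^2+(2\varepsilon+\delta)^2 .$$

Thus $e_t\le(e_{t-1}^2+9\varepsilon^2)^{1/2}+\delta\le3\varepsilon\sqrt t+t\delta$. This completes the induction, and (4.1) at $t=T$ proves the theorem. □

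## 5 Circuits of Channels

A channel does not act linearly on $\sqrt\rho$, so Line 3 of Algorithm 1 has no direct analogue. We instead optimize over the whole trajectory.

Any sequence that starts at $\rho_0$ and satisfies $\|\sigma_s-\Phi_s(\sigma_{s-1})\|_*=O(\varepsilon)$ ends within $O(T\varepsilon)$ of $\rho_T$. Finding such a sequence is a convex problem over trace-norm balls of exponential dimension. We may impose any further constraints, provided that one feasible sequence survives.

### 5.1 Step 1: A Comparator That Changes Locally

The states $\beta_t$ may change everywhere at every step. We first replace them by a more convenient comparator.

**Lemma 5.1.** *Under (1.1), there are $p$-blocked states $Z_0=\rho_0,Z_1,\dots,Z_T$ with the following property. For each $t\ge1$ there is a set $R$ of at most $2p^2$ qubits, containing those of $\Phi_t$, and a state $\tau$ on its complement, such that*

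$$Z_{t-1}=Z_{t-1}^R\otimes\tau,\qquad Z_t=Z_t^R\otimes\tau,\qquad\|Z_t^R-\Phi_t(Z_{t-1}^R)\|_*\le24p^3\varepsilon .$$

*Consequently, $\|Z_t-\rho_t\|_*\le24p^3t\varepsilon$.*

The proof is in Appendix B. The algorithm never needs to know these states.

### 5.2 Step 2: A Program over Trace-Norm Balls

Suppose we have $p$-blocked references $W_0=\rho_0,W_1,\dots,W_{t-1}$. Define

$$\mathcal V_s=\mathcal L_K(\Phi_s(W_{s-1})),\qquad\Lambda_s=P_k^{W_s},\qquad G_0=|\sqrt{\rho_0}\rangle\langle\sqrt{\rho_0}| .$$

For $1\le s\le t$, our variables are a density matrix $G_s$ and a Hermitian matrix $D_s$, both supported on $\mathcal V_s$. The *residual* and the *leakage* at step $s$ are the affine expressions

$$E_s=\Gamma(G_s)-\Phi_s\big(\Gamma(\Lambda_{s-1}G_{s-1}\Lambda_{s-1})\big)-\Gamma(D_s),\qquad \ell_s=1-\mathrm{Tr}(\Lambda_{s-1}G_{s-1}\Lambda_{s-1}).$$

Let $\|Y\|_{\rm loc}^2=\sum_Q|\mathrm{Tr}(QY)|^2$, where $Q$ ranges over Pauli strings of weight at most $4pK$. Our program is

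$$\text{minimize}\quad f_t=\sum_{s=1}^t\Big(\|E_s\|_{\rm loc}^2+\max\{\ell_s-\varepsilon^2,0\}^2\Big)\quad\text{subject to}\quad\|D_s\|_*\le25p^3\varepsilon\ \text{ for all } s. \tag{5.1}$$

The objective involves only polynomially many observables. The next lemma, proved in Appendix B, shows that they suffice.

**Lemma 5.2.** *If $W$ is $2p$-blocked and $H$ is an operator supported on $\mathcal L_K(W)$, then $\|\Gamma(H)\|_*\le(2n+2)^{2K}\|\Gamma(H)\|_{\rm loc}$.*

Set $\zeta=\varepsilon^4/(2n+2)^{4K}$, which is inverse polynomial in $T$.

**Lemma 5.3.** *Every feasible point with $f_t\le\zeta$ satisfies $\|\Gamma(G_t)-\rho_t\|_*\le29p^3t\varepsilon$.*

*Proof.* Let $A_a$ be the Kraus operators of $\Phi_s$, acting on $\mathcal H$ by left multiplication. Then

$$\Phi_s(\Gamma(H))=\Gamma\Big(\sum_aA_aHA_a^\dagger\Big), \tag{5.2}$$

and each $A_a$ sends $\mathcal L_k(W_{s-1})$ into $\mathcal V_s$. So $E_s$ is the image under $\Gamma$ of an operator supported on $\mathcal V_s$, and Lemma 5.2 gives $\|E_s\|_*\le\varepsilon$. Since $\ell_s\le2\varepsilon^2$, Fact 2.1(e) yields

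$$\|\Gamma(G_s)-\Phi_s(\Gamma(G_{s-1}))\|_*\le\varepsilon+25p^3\varepsilon+2\sqrt2\,\varepsilon\le29p^3\varepsilon .$$

These errors add over $s$ by Fact 2.1(b). □

We now show that the comparator survives the restriction to the spaces $\mathcal V_s$.

**Lemma 5.4.** *If $h(W_s,Z_s)\le r$ for all $s<t$, then (5.1) has a feasible point with $f_t=0$ in which every $G_s$ has rank one.*

*Proof.* Fix $1\le s\le t$, and take $R$ and $\tau$ from step $s$ of Lemma 5.1. By (3.1), the vector $u=\Lambda_{s-1}\sqrt{Z_{s-1}}$ is within $\delta$ of $\sqrt{Z_{s-1}^R}\otimes\sqrt\tau$. Take the partial inner product of $u$ with $\sqrt{Z_{s-1}^R}$, and normalize the result to a unit vector $x$. Then $\|x-\sqrt\tau\|_F\le2\delta$.

For every matrix $A$ on $R$, the vector $A\otimes x$ is the image of $u$ under a linear map acting on $R$. Therefore

$$A\otimes x\in\mathcal L_{k+2p^2}(W_{s-1})\subseteq\mathcal V_s. \tag{5.3}$$

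Define the unit vectors $X_s=\sqrt{Z_{s-1}^R}\otimes x$ and $Y_s=\sqrt{Z_s^R}\otimes x$. They are within $2\delta$ of $\sqrt{Z_{s-1}}$ and $\sqrt{Z_s}$, respectively. Make this choice for every $s$, put $Y_0=\sqrt{\rho_0}$, and set $G_s=|Y_s\rangle\langle Y_s|$.

Let $v=\Lambda_{s-1}Y_{s-1}$. By (3.1), we have $\ell_s\le9\delta^2\le\varepsilon^2$ and $\|v-X_s\|_F\le5\delta$. Moreover,

$$\Gamma(G_s)-\Phi_s(vv^\dagger)=\big(Z_s^R-\Phi_s(Z_{s-1}^R)\big)\otimes xx^\dagger+\Phi_s\big(X_sX_s^\dagger-vv^\dagger\big).$$

Split $Z_s^R-\Phi_s(Z_{s-1}^R)=J_+^2-J_-^2$ into positive and negative parts, with $J_\pm\succeq0$. Then $\|J_+\|_F^2+\|J_-\|_F^2\le24p^3\varepsilon$. Set

$$D_s=|J_+\otimes x\rangle\langle J_+\otimes x|-|J_-\otimes x\rangle\langle J_-\otimes x|+\sum_aA_a\big(|X_s\rangle\langle X_s|-|v\rangle\langle v|\big)A_a^\dagger .$$

This operator is supported on $\mathcal V_s$, by (5.3) and because $A_av\in\mathcal V_s$. Its trace norm is at most $24p^3\varepsilon+10\delta\le25p^3\varepsilon$. Finally, (5.2) gives $E_s=0$. □

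### 5.3 The Algorithm and Its Analysis

---
**Algorithm 2** Simulation of a circuit of channels

1. $W_0\leftarrow\rho_0$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Use Frank-Wolfe to find a feasible point $(G_s,D_s)_{s\le t}$ of (5.1) with $f_t\le\zeta$.
4. &emsp;$W_t\leftarrow$ `Recenter`$(\Phi_t(W_{t-1}),G_t)$. &emsp;⋄ *only the references pass to the next round*
5. **return** $(\Phi_T(W_{T-1}),G_T)$.

---

*Proof of Theorem 1.1(b).* We show by induction that $h(W_t,Z_t)\le r$. This holds at time 0, so suppose it holds before time $t$. For $1\le s\le t$, Fact 2.1 and Lemma 5.1 give

$$h(\Phi_s(W_{s-1}),Z_s)\le r+\sqrt{24p^3\varepsilon}\le2r. \tag{5.4}$$

Thus $W_s$ and $\Phi_s(W_{s-1})$ are near for $1\le s<t$. Lemma 3.2(b) then computes each map $\Lambda_s:\mathcal V_s\to\mathcal L_k(W_s)$ to error $T^{-b}$.

The objective is built from polynomially many affine expressions. Each is bounded by a constant on the feasible set, and changes by $O(T^{-b})$ when the computed maps are used. For a large enough constant $b$, the computed objective is therefore uniformly within $\zeta/4$ of $f_t$.

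The computed objective is convex, and its smoothness, the dimension and the diameter of the feasible set are polynomially bounded. So Frank-Wolfe minimizes it to error $\zeta/2$ in polynomial time. By Lemma 5.4, the result has $f_t\le\zeta$.

Lemmas 5.1 and 5.3 now give $\|\Gamma(G_t)-Z_t\|_*\le53p^3\eta$. Together with (5.4), Theorem 3.3 gives $h(W_t,Z_t)\le r$. This completes the induction, and Lemma 5.3 at $t=T$ proves the theorem. □

## 6 Matching Hardness

*Proof of Theorem 1.2.* Take a BQP instance of length $N$. Let $C$ be a polynomial-size circuit of Hadamard, $\pi/8$ and CNOT gates that starts from the all-zero register and decides the instance with error at most $2^{-N}$.

A controlled version of $C$ or $C^\dagger$ can be built from a fixed finite set of two-qubit gates that all fix $|00\rangle$. For the controlled CNOT, use the five-gate Toffoli circuit of [3]. In both parts below, $T$ is a sufficiently large polynomial in $N$, and we pad with identity gates to length $T$.

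**(a)** Let $V$ apply $C$, then a phase flip on the output qubit, then $C^\dagger$. Up to error $2^{1-N/2}$, we have $V|0\rangle=|0\rangle$ on no-instances and $V|0\rangle=-|0\rangle$ on yes-instances. These errors total $o(\varepsilon)$ over the circuit, so we analyze the exact case.

Write $|a\rangle_\circ=\cos a\,|0\rangle+\sin a\,|1\rangle$. Set $\phi=\varepsilon/4$, and define $a_j\in[0,\pi/2]$ by $\cos a_j=(\cos2\phi)^j$. We use a flag qubit, initially $|0\rangle$, and a control qubit prepared in $|\phi\rangle_\circ$.

Round $j=0,1,\dots$ applies controlled-$V$, followed by a two-qubit unitary on the flag and control that satisfies

$$|0\rangle|\phi\rangle_\circ\mapsto|0\rangle|\phi\rangle_\circ,\qquad |a_j\rangle_\circ|{-\phi}\rangle_\circ\mapsto|a_{j+1}\rangle_\circ|\phi\rangle_\circ .$$

Such a unitary exists because both pairs of vectors have inner product $\cos a_{j+1}$. After $j$ rounds the control and register are restored. The flag is $|0\rangle$ on no-instances and $|a_j\rangle_\circ$ on yes-instances.

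Every gate of controlled-$V$ fixes the all-zero vector of the control and register. So the state always has overlap $\cos\phi$ with a product state, and its trace-norm distance from that state is $2\sin\phi\le\varepsilon/2$.

After $M=\lceil2/\phi^2\rceil$ rounds, $\cos a_M\le e^{-4}$, so the flag reveals the answer. Since $M=O(T^{1-2c})$, the rounds fit into $T$ gates.

For a finite gate set, approximate the preparation and each flag-control unitary to error $T^{-2}$ by the Solovay-Kitaev theorem [11]. Each takes $\mathrm{polylog}(T)$ gates on the flag and control. During these gates, the state stays within $o(\varepsilon)$ of a 2-blocked state.

**(b)** Let $\phi\in(\varepsilon/4,\varepsilon/2]$ be a power of two. Each round does the following.

1. Set the control to $|1\rangle$. Then apply, $\log_2(1/\phi)$ times, the channel that resets it to $|0\rangle$ with probability $1/2$.
2. Apply controlled-$C$.
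3. Measure the flag and the output qubit, and replace the flag by their OR.
4. Reset the control and the register to zero.

The state is a product state between rounds and during the first step. At all other times it is a mixture that gives weight $1-\phi$ to a product state. So (1.1) holds with $p=1$.

After $\lceil5/\phi\rceil=O(T^{1-c})$ rounds, the flag is 1 with probability at least $0.9$ on yes-instances and $o(1)$ on no-instances. These rounds fit into $T$ gates from a fixed finite set. □

## 7 Conclusion

We determined the exponent in the question of Jozsa and Linden: it is $1/2$ for unitary circuits on pure states and $1$ for circuits of channels. The relevant accumulated quantities are therefore $T\varepsilon^2$ and $T\varepsilon$. This supports the suggestion in [14] that entanglement should be summed over a computation. It remains to understand the $T^{o(1)}$ window around each threshold, and blocks whose size grows with $T$.

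# Appendix

## A Missing Proofs for Section 3

*Proof of Lemma 3.2.* Each basis vector of $\mathcal L_K(W)$ has the form $O\sqrt W$, where $O$ is a linear map on $\mathcal H$ of norm one that acts on at most $2pK$ qubits.

**(a)** Since $O$ sends $\mathcal L_j(Z)$ into $\mathcal L_{j+2pK}(Z)$, Lemma 3.1 gives

$$\|(I-P_{j+2pK}^Z)O\sqrt W\|_F\le\|(I-P_j^Z)\sqrt W\|_F\le2p(6r)^{j/(4p^2)} .$$

Passing to the spectral norm costs the square root of $\dim\mathcal L_K(W)$, which is a polynomial independent of $j$. A large enough constant $j$ proves the claim.

**(b)** Write a basis vector of $\mathcal L_k(Z)$ similarly as $O'\sqrt Z$. We must compute $\langle\sqrt Z,O''\sqrt W\rangle$, where $O''=O'^\dagger O$ acts on a constant number of qubits. We have

$$\langle\sqrt W,P_0^ZO''\sqrt W\rangle=\langle\sqrt W,\sqrt Z\rangle\,\langle\sqrt Z,O''\sqrt W\rangle .$$

The first factor is real and at least $1/2$, and the case $O''=I$ gives its square. So it suffices to approximate the left side.

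Replace $P_0^Z$ by the self-adjoint operator $Q_j=\sum_{i=0}^j(-1)^i\binom{N_Z}{i}$. On the eigenspace $N_Z=m$, this operator agrees with $P_0^Z$ if $m\le j$, and always has norm at most $2^m$. By Lemma 3.1,

$$\|(Q_j-P_0^Z)\sqrt W\|_F\le\sum_{m>j}2^m\cdot2p(6r)^{(m-1)/(4p^2)} .$$

For a large enough constant $j$, this is below any prescribed inverse polynomial.

Finally, $\binom{N_Z}{i}$ is the sum of all products of $i$ distinct excitation projectors. Hence $Q_jO''$ is a sum of polynomially many maps, each acting on a constant number of qubits. Their expectations in the block-product vector $\sqrt W$ can be computed directly. □

*Proof of Lemma 3.4.* We first show that, for disjoint sets $S_1,S_2,\dots$ that are unions of blocks of $Z$,

$$\sum_jh(\sigma^{S_j},Z^{S_j})^2\le28(m+1)\sqrt e. \tag{A.1}$$

For each $j$, take the measurement $\{F_x\}$ of Fact 2.1(d), with distributions $u,v$ on $\sigma^{S_j},Z^{S_j}$. With the convention $0/0=0$, put

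$$g_x=\frac{u_x-v_x}{u_x+v_x},\qquad\Delta_j=\sum_x(u_x-v_x)g_x,\qquad M_j=\sum_xg_xF_x-\Big(\sum_xg_xv_x\Big)I .$$

Since $|g_x|\le1$ and $(\sum_xg_xF_x)^2\preceq\sum_xg_x^2F_x$, we have

$$\|M_j\|_2\le2,\qquad\mathrm{Tr}(ZM_j)=0,\qquad\mathrm{Tr}(ZM_j^2)\le\Delta_j,\qquad\mathrm{Tr}(\sigma M_j)=\Delta_j .$$

Let $M=\sum_jM_j$ and $\Delta=\sum_j\Delta_j$. The left side of (A.1) is at most $2\Delta$.

Let these matrices act on $\mathcal H$ by left multiplication. Let $\pi_j$ project the factor $S_j$ onto $\sqrt{Z^{S_j}}$, and put $\nu_j=I-\pi_j$ and $\nu=\sum_j\nu_j$. Then $\pi_jM_j\pi_j=0$ and $\|\pi_jM_j\|_2\le\sqrt{\Delta_j}$. So

$$M=\sum_j\nu_jM_j\nu_j+A+A^\dagger,\qquad\text{where }A=\sum_j\pi_jM_j\nu_j .$$

The space $\mathcal L_m(Z)$ lies in the spectral subspace $\nu\le m$. We bound the three terms on this subspace.

- The first term commutes with every $\nu_j$. On each joint eigenspace at most $m$ summands are nonzero, so its norm is at most $2m$.
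- By Cauchy-Schwarz, $\|AY\|_F\le\sum_j\sqrt{\Delta_j}\|\nu_jY\|_F\le\sqrt{\Delta\langle Y,\nu Y\rangle}$ for every $Y$. So $A$ has norm at most $\sqrt{m\Delta}$.
- The operator $A^\dagger$ raises $\nu$ by one. By the previous inequality and duality, it has norm at most $\sqrt{(m+1)\Delta}$.

Since $\mathrm{Tr}(XX^\dagger M^2)=\|MX\|_F^2$, both $\mathrm{Tr}(\sigma M^2)$ and $\mathrm{Tr}(ZM^2)$ are at most $(2m+2\sqrt{(m+1)\Delta})^2$.

Now measure $M$ on $\sigma$ and on $Z$. The two distributions have $\ell_1$-distance at most $e$, and their means differ by $\Delta$. Cauchy-Schwarz gives

$$\Delta\le\sqrt{2e}\,\big(2m+2\sqrt{(m+1)\Delta}\big)\le2m\sqrt{2e}+\frac\Delta2+4(m+1)e .$$

Thus $\Delta\le14(m+1)\sqrt e$, which proves (A.1).

It remains to define $y^*$. Give each nonempty union $S$ of at most $p$ blocks of $Z$ the weight $h(\sigma^S,Z^S)^2$. Scan these sets by decreasing weight, and select each one that is disjoint from those already selected. Let $y_i^*$ be the weight of the selected set containing $i$, or zero if there is none. Each selected set has at most $p^2$ qubits, so (A.1) gives the claimed total.

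Let $1\le|S|\le p$, and let $\bar S$ be the union of the blocks meeting $S$. Some selected set shares a block with $\bar S$ and has at least the weight of $\bar S$. That block contains a qubit of $S$. Therefore $y^*(S)\ge h(\sigma^{\bar S},Z^{\bar S})^2\ge h(\sigma^S,Z^S)^2$. □

*Proof of Lemma 3.5.* For sets $S,B$ of at most $p$ qubits, define

$$w(S,B)=h\big(\sigma^S,\ \sigma^{S\cap B}\otimes\sigma^{S\setminus B}\big)^2 .$$

If $B^*$ is a block of $Z$, then $Z^S$ factors across $B^*$. So (3.2), Fact 2.1(c) and the triangle inequality give

$$w(S,B^*)\le4y^*(S). \tag{A.2}$$

**The procedure.** We maintain weights $y$, initially zero. Call $S$ a *witness* against $B$ if $w(S,B)>4y(S)$, and call $B$ *good* if it has no witness.

For each qubit $i$, explore a search tree with root $\{i\}$. If a node $B$ is good, stop and set $B_i=B$. Otherwise choose one witness $S$ against $B$. If $|B|<p$, give $B$ the children $B\cup\{j\}$ for $j\in S\setminus B$.

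The tree has at most $p^p$ nodes. If none is good, increase $y_j$ by $D/n$ for every qubit $j$ in the union of the chosen witnesses, and restart the search for $i$. Increasing $y$ keeps good sets good.

**The number of restarts.** We claim that every restart increases some $y_j$ that was below $y_j^*$. Suppose not, so that $y(S)\ge y^*(S)$ for all chosen witnesses. Let $B^*$ be the block of $Z$ containing $i$. Let $B$ be a largest node contained in $B^*$, and let $S$ be its witness.

If $S\cap B^*\subseteq B$, then $w(S,B)=w(S,B^*)\le4y(S)$ by (A.2), which is impossible. Otherwise $B$ has a child contained in $B^*$, contradicting its choice. This proves the claim.

There are therefore at most $\sum_j\lceil ny_j^*/D\rceil\le2n$ restarts in total. The procedure takes polynomial time, and ends with $\sum_jy_j\le2p^{p+1}D$.

**The output.** Put two qubits in the same class if they belong to exactly the same sets $B_i$. The class of $i$ lies inside $B_i$, so each class $C$ has at most $p$ qubits. Return $W'=\bigotimes_C\sigma^C$.

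A block $B^*$ of $Z$ can be split into its intersections with the classes by at most $p-1$ cuts, each dividing a current piece along some $B_i$. Since $B_i$ is good, each cut moves the product of marginals by at most $2\sqrt{y(B^*)}$ in Hellinger distance. Applying (3.2) at both ends gives

$$h\Big(Z^{B^*},\ \bigotimes_CZ^{B^*\cap C}\Big)\le2p\sqrt{y(B^*)}+2\sqrt{y^*(B^*)} .$$

Let $Z'=\bigotimes_CZ^C=\bigotimes_{B^*}\bigotimes_CZ^{B^*\cap C}$. By Fact 2.1(c), we have $h(Z,Z')^2\le8p^2\sum_jy_j+8D$ and $h(Z',W')^2\le D$. Hence $h(W',Z)^2=O(D)$. □

## B Missing Proofs for Section 5

*Proof of Lemma 5.1.* Let $\kappa_t(B)$ be the trace-norm distance from $\rho_t$ to the closest state that factors between $B$ and its complement. We construct partitions $\Pi_t$ into sets of at most $p$ qubits, such that

$$\kappa_t(B)\le\big(2(p-|B|)+1\big)\varepsilon\quad\text{for all }B\in\Pi_t. \tag{B.1}$$

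Let $\Pi_0$ be the partition of $\rho_0$. At step $t$, let $E$ be the union of the one or two blocks of $\beta_t$ that contain the qubits of $\Phi_t$. Let $\Pi_t$ consist of these blocks, together with the nonempty sets $B\setminus E$ for $B\in\Pi_{t-1}$. We verify (B.1) in three cases.

- A block of $\beta_t$ has $\kappa_t\le\varepsilon$.
- If $B\cap E=\emptyset$, the gate acts outside $B$, so $\kappa_t(B)\le\kappa_{t-1}(B)$.
- Suppose $B$ meets $E$. The state $\rho_t$ is within $2\varepsilon$ of $\beta_t^E\otimes\rho_t^{E^c}$. Also, $\rho_t^{E^c}=\rho_{t-1}^{E^c}$ is within $\kappa_{t-1}(B)$ of a state that factors across $B\setminus E$. Hence $\kappa_t(B\setminus E)\le\kappa_{t-1}(B)+2\varepsilon$. This suffices because $|B\setminus E|<|B|$.

By (B.1), every $B\in\Pi_t$ satisfies $\|\rho_t-\rho_t^B\otimes\rho_t^{B^c}\|_*\le3\kappa_t(B)\le6p\varepsilon$. Define $Z_t=\bigotimes_{B\in\Pi_t}\rho_t^B$. Splitting off one part at a time shows that, for any union $R$ of $m$ parts of $\Pi_t$,

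$$\|\rho_t^R-Z_t^R\|_*\le6pm\varepsilon. \tag{B.2}$$

Now let $R$ be the union of the parts of $\Pi_{t-1}$ that meet $E$. It has at most $2p^2$ qubits, and is also a union of parts of $\Pi_t$. Outside $R$, neither the parts nor their marginals change, which gives the common factor $\tau$.

Since $\rho_t^R=\Phi_t(\rho_{t-1}^R)$, applying (B.2) at times $t-1$ and $t$ gives $\|Z_t^R-\Phi_t(Z_{t-1}^R)\|_*\le24p^3\varepsilon$. Summing these errors with Fact 2.1(b) proves the last claim. □

*Proof of Lemma 5.2.* We use the Hoeffding decomposition. Let $Y=\Gamma(H)$. For each block $B$ of $W$, let $\mathcal E_B$ be the map that traces out $B$ and replaces it by $W^B$. These maps commute, and

$$Y=\sum_{\mathcal S}\ \prod_{B\in\mathcal S}(\mathrm{id}-\mathcal E_B)\prod_{B\notin\mathcal S}\mathcal E_B\,(Y),$$

where $\mathcal S$ ranges over all sets of blocks.

The matrix $Y$ is a sum of block-product matrices that agree with $W$ outside $2K$ blocks, so the terms with $|\mathcal S|>2K$ vanish. Expanding the others gives at most $(2n+2)^{2K}$ terms of the form $\pm Y^S\otimes W^{S^c}$, where $S$ has at most $4pK$ qubits. Each has trace norm

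$$\|Y^S\|_*\le2^{|S|/2}\|Y^S\|_F\le\|Y\|_{\rm loc},$$

where the last step is Parseval's identity in the Pauli basis. □
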